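# Testing Between Pathway Interactions and Their Changes without Sparsity within Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for an entry of a high-dimensional precision matrix usually rests on the sparsity of its rows. This assumption fails when genes form large, densely connected pathways. We show that, for Gaussian data with eigenvalues in a known fixed range, only the edges that leave a prespecified pathway need to be sparse. Suppose there are $n$ observations of $p\ge n$ genes, and at most $m\le c_0n/\log p$ such edges, at most $s$ of them at any gene. Then every entry linking the pathway to its complement can be estimated in polynomial time at the rate
$$n^{-1/2}+s\,\frac{\log p}{n}+m\Big(\frac{\log p}{n}\Big)^{3/2},$$
whatever the network is on either side. The rate is minimax when both sides are sufficiently large. Its third term shows that root-$n$ inference tolerates a nearly linear number of unknown edges. The same rate is attained for a sparse difference of two dense precision matrices.

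When $s=o\{n^{1/2}/(\log p)^{3/2}\}$ and $m=o\{n/(\log p)^2\}$, we obtain simultaneous tests of submatrices of arbitrary size with asymptotic control of the false discovery rate (FDR). They cover the one-sample problem and the two-sample problem left open by Xia, Cai and Cai (2018).

**Keywords:** Between pathway interactions; differential network; false discovery rate; Gaussian graphical model; minimax rate; precision matrix.

## 1 Introduction

Conditional dependence in a Gaussian vector is described by its precision matrix $\Omega=(\omega_{i,j})$. When the dimension $p$ exceeds the sample size $n$, tests and confidence intervals for $\omega_{i,j}$ are usually built from sparse regressions of one variable on the others (Liu, 2013; Ren et al., 2015). Ren et al. (2015) showed that the minimax rate over graphs of maximum degree $s$ is $n^{-1/2}+s\log p/n$. Root-$n$ inference over that class therefore requires degrees of order at most $n^{1/2}/\log p$.

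In this paper we show that the degrees can be replaced by the sparsity of a known cut separating $i$ from $j$. Both variables may have far more than $n$ neighbors.

### 1.1 Interactions between Large Pathways

Xia, Cai and Cai (2018) formulated the search for interacting pathways as simultaneous testing of the submatrices $\Omega_{\mathcal J_k\times\mathcal J_l}$, where $\mathcal J_1,\ldots,\mathcal J_M$ are known disjoint gene sets. Their theory assumes bounded pathway sizes. It also needs accurate nodewise regressions, which are available when each row of $\Omega$ has $o\{n^{1/2}/(\log p)^{3/2}\}$ nonzero entries. They left open the two-sample problem of deciding which interactions differ between two disease states.

Genes are grouped into a pathway because they work together, so the inside of a pathway is where sparsity is least plausible. In brain imaging, a single region can also contain more voxels than there are subjects. The within group network is then a nuisance parameter that cannot be estimated consistently. One would like to know whether the between group entries, and their changes, can still be inferred at the parametric rate.

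Existing results do not answer this question. The group level recovery theorem of Kolar, Liu and Xing (2014) requires $n$ to exceed the squared group size. Javanmard and Montanari (2014) and Cai and Guo (2017) allow a regression design with a dense precision matrix, but the regression itself, which here is a row of $\Omega$, must be sparse.

For two samples, Xia, Cai and Cai (2015) test entries of the difference when both networks are sparse. Zhao, Cai and Li (2014) estimate a sparse difference directly under an incoherence condition, without providing tests. Kim, Liu and Kolar (2021) provide tests under a sparsity condition on an inverse Hessian. Zhu and Bradic (2016) dispense with sparsity when testing the equality of two entire regression vectors.

### 1.2 Inference across a Sparse Boundary

We call the edges joining a pathway to its complement its *boundary*. Suppose the boundary has at most $m\le c_0n/\log p$ edges, at unknown positions, with at most $s$ at any gene. Assuming only bounded eigenvalues for the rest of $\Omega$, we estimate each entry across the boundary at the rate
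$$r_n=n^{-1/2}+s\,\frac{\log p}{n}+m\Big(\frac{\log p}{n}\Big)^{3/2}.\tag{1}$$
No minimum signal strength is assumed, and the estimator does not use $s$ or $m$. When both sides contain at least $m^2p^\gamma$ variables for some $\gamma>0$, all three terms are necessary. In that case the parametric rate is attainable exactly when
$$s=O(n^{1/2}/\log p)\quad\text{and}\quad m=O\{n/(\log p)^{3/2}\}.$$

The construction has three ingredients.

First, reversing the signs of one pathway in half of the sample produces two populations whose precision matrices differ only on the boundary. This turns the problem into one about a sparse difference, which satisfies the linear equation used by Zhao, Cai and Li (2014).

Second, a dense column of $\Omega$ cannot be estimated, but a substitute for it can be learned. We compute a bounded vector $u$ for which $\Sigma u$, with the *population* covariance $\Sigma$, is within $C(\log p/n)^{1/2}$ of a coordinate vector in every entry. Javanmard and Montanari (2014) impose such a constraint on the sample covariance and then condition on the design. That route is unavailable here, because the covariance matrices are themselves the source of noise. We use Blackwell's (1956) approachability argument with an exponential potential (Cesa-Bianchi and Lugosi, 2006), in the spirit of online multicalibration (Gupta et al., 2022).

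Third, we correct the relevant row and column separately, so that the rest of the boundary enters the bias only through a product of three errors. For other higher order bias corrections, see Robins et al. (2008) and Mackey, Syrgkanis and Zadik (2018).

### 1.3 Structure of the Paper

Section 2 constructs the estimator. Section 3 gives its rate, its limiting distribution and the lower bound. Section 4 treats multiple testing of submatrices in one and two samples. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Estimating A Given Entry

### 2.1 Notation and Definitions

For a vector or matrix, $|\cdot|_1$ and $|\cdot|_\infty$ denote the sum and the maximum of the absolute entries. We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_1,\ldots,e_p$, the standard normal upper tail is $\bar\Phi$, and
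$$\lambda=(\log p/n)^{1/2}.$$

A symmetric matrix is **$(s,m)$-sparse** if it has at most $s$ nonzero entries in each row, and at most $m$ on or above the diagonal. For $A\subset\{1,\ldots,p\}$, the matrix $\partial_A\Omega$ retains the entries of $\Omega$ having exactly one index in $A$, and is zero elsewhere.

Each sample consists of $n$ independent Gaussian vectors, and different samples are independent. We take the means to be zero. Unknown means can be removed by orthogonal contrasts at the cost of one observation. We use the following conditions.

**(C1)** $p\ge n$, and each precision matrix has its eigenvalues in $[C_0^{-1},C_0]$ for a known constant $C_0>1$.

**(C2)** $2\le s\le m\le c_0n/\log p$.

The procedure uses a constant $\kappa$, chosen sufficiently large in terms of $C_0$. The constant $c_0\in(0,1)$ is sufficiently small in terms of $C_0$ and $\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $C_0$ and $\kappa$.

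### 2.2 Reduction to A Sparse Difference

Let $Q$ be diagonal, with entries $-1$ on $A$ and $1$ elsewhere. If $X$ has precision matrix $\Omega$, then $QX$ has precision matrix $Q\Omega Q$, which has the same eigenvalues. Moreover,
$$\Omega-Q\Omega Q=2\,\partial_A\Omega.\tag{2}$$
Applying $Q$ to half of a sample therefore gives two independent samples whose precision matrices differ by $2\partial_A\Omega$.

It now suffices to consider samples from $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$, with $\Omega_d=\Sigma_d^{-1}$ and a sparse difference $\Delta=\Omega_1-\Omega_2$. For any $p\times p$ matrix $B$,
$$R(B):=\Sigma_2-\Sigma_1-\Sigma_1B\Sigma_2=\Sigma_1(\Delta-B)\Sigma_2.\tag{3}$$

### 2.3 Estimation Procedure

Divide each of the two samples into three folds of size $N$. Here $N=\lfloor n/3\rfloor$, or $N=\lfloor n/6\rfloor$ when the samples come from (2). Step $t$ below uses fold $t$. Within a step, $\hat\Sigma_1$ and $\hat\Sigma_2$ are the sample second moment matrices of that fold, and
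$$\hat R(B)=\hat\Sigma_2-\hat\Sigma_1-\hat\Sigma_1B\hat\Sigma_2.$$
An infeasible program returns zero.

**Step 1.** Let $X_1,\ldots,X_N$ be the first fold of sample 1. For each $i$, start from $Z_0=0$ and compute
$$w_t=\sinh(\lambda Z_{t-1}),\qquad \theta_t=C_0\frac{w_t}{|w_t|_2},\qquad Z_t=Z_{t-1}+e_i-X_tX_t^\top\theta_t.\tag{4}$$
The function $\sinh$ acts coordinatewise, and $\theta_t=0$ if $w_t=0$. Set $u_i=N^{-1}\sum_{t=1}^N\theta_t$. Construct $v_j$ from sample 2 in the same way. Also compute the pilot estimator of Zhao, Cai and Li (2014),
$$\hat\Delta\in\arg\min\{|B|_1:\ |\hat R(B)|_\infty\le\kappa\lambda\}.\tag{5}$$

**Step 2.** Compute row and column corrections by programs of Dantzig selector type (Candès and Tao, 2007):
$$
\begin{aligned}
g_i&\in\arg\min\{|\hat\Delta^\top e_i+g|_1:\ |\hat\Sigma_2g-\hat R(\hat\Delta)^\top u_i|_\infty\le\kappa\lambda\},\\
h_j&\in\arg\min\{|\hat\Delta e_j+h|_1:\ |\hat\Sigma_1h-\hat R(\hat\Delta)v_j|_\infty\le\kappa\lambda\}.
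\end{aligned}\tag{6}
$$

**Step 3.** Estimate $\Delta_{i,j}$ by
$$T_{i,j}=\hat\Delta_{i,j}+u_i^\top\hat R(\hat\Delta)v_j-g_i^\top(\hat\Sigma_2v_j-e_j)-(\hat\Sigma_1u_i-e_i)^\top h_j.\tag{7}$$
To standardize it, let $V(\Sigma;x,y)=(x^\top\Sigma x)(y^\top\Sigma y)+(x^\top\Sigma y)^2$, and put
$$\hat a=v_j+\hat\Delta\hat\Sigma_2v_j+h_j,\qquad \hat b=u_i-\hat\Delta^\top\hat\Sigma_1u_i-g_i,$$
$$\hat\sigma_{i,j}^2=V(\hat\Sigma_1;u_i,\hat a)+V(\hat\Sigma_2;\hat b,v_j).$$

Problems (5) and (6) are linear programs, so the procedure runs in polynomial time.

## 3 Theories on Estimating A Given Entry

### 3.1 Rate of Convergence and Asymptotic Distribution

We begin with the property of recursion (4) that takes the place of row sparsity.

**Proposition 1.** *Suppose (C1) holds and $\log p\le c_0n$. Then $|u_i|_2\le C_0$ and $|v_j|_2\le C_0$. With probability at least $1-Cp^{-10}$,*
$$\max_i|\Sigma_1u_i-e_i|_\infty+\max_j|\Sigma_2v_j-e_j|_\infty\le C\lambda.$$

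The vector $u_i$ need not be close to $\Omega_1e_i$. The next theorem shows that this does not matter.

**Theorem 1.** *Suppose (C1) and (C2) hold and $\Delta$ is $(s,m)$-sparse. The following statements hold uniformly over such pairs $(\Omega_1,\Omega_2)$ and over $i,j$.*

*(i) If $\bar T_{i,j}$ is $T_{i,j}$ truncated to $[-C_0,C_0]$, then $\mathsf E|\bar T_{i,j}-\Delta_{i,j}|\le Cr_n$.*

*(ii) With probability at least $1-Cp^{-10}$, $\max_{i,j}|T_{i,j}-\Delta_{i,j}|\le C(\lambda+s\lambda^2)$.*

*(iii) If $s=o(n^{1/2}/\log p)$ and $m=o\{n/(\log p)^{3/2}\}$, then*
$$N^{1/2}(T_{i,j}-\Delta_{i,j})/\hat\sigma_{i,j}\ \Rightarrow\ N(0,1).$$

Identity (2) immediately gives the one-sample result.

**Corollary 1.** *Suppose (C1) and (C2) hold, $A$ is known, and $\partial_A\Omega$ is $(s,m)$-sparse. Let $i\in A$ and $j\notin A$, and compute $T_{i,j}$ after the sign change. Then*
$$\mathsf E|\bar T_{i,j}/2-\omega_{i,j}|\le Cr_n.$$
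*Under the conditions in Theorem 1(iii), the interval with endpoints $\{T_{i,j}\pm\bar\Phi^{-1}(\alpha/2)\hat\sigma_{i,j}N^{-1/2}\}/2$ covers $\omega_{i,j}$ with probability tending to $1-\alpha$.*

**Remark 1.** Taking $A=\{i\}$ gives $m=s$. This recovers the rate of Ren et al. (2015) with only row $i$ sparse.

**Remark 2.** A known set of at most $n/2$ variables can be regressed out beforehand. After an orthogonal rotation, the residuals form a Gaussian sample of size at least $n/2$, whose precision matrix is the remaining principal submatrix of $\Omega$. Edges at known hubs therefore need not be counted. In particular, if $|A|\le n/2$, one can remove $A\setminus\{i\}$ and use Remark 1. The total $m$ thus matters only for pathways whose size is at least comparable to $n$.

### 3.2 Minimax Lower Bound

Let $\mathcal U_A(s,m)$ be the class of matrices satisfying (C1) for which $\partial_A\Omega$ is $(s,m)$-sparse. Let $\mathcal V(s,m)$ be the class of pairs satisfying (C1) whose difference is $(s,m)$-sparse.

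**Theorem 2.** *Suppose $p\ge n$ and (C2) holds, and fix $\gamma>0$. There is $c=c(C_0,\gamma)>0$ such that the following hold for all large $n$.*

*(i) If $\min(|A|,p-|A|)\ge m^2p^\gamma$, $i\in A$ and $j\notin A$, then*
$$\inf_{\hat\omega}\sup_{\mathcal U_A(s,m)}\mathsf E|\hat\omega-\omega_{i,j}|\ge cr_n.$$

*(ii) If $m\le p^{1/2-\gamma}$ and $i\ne j$, then*
$$\inf_{\hat T}\sup_{\mathcal V(s,m)}\mathsf E|\hat T-\Delta_{i,j}|\ge cr_n.$$

Under these conditions, (1) is therefore the minimax rate in both problems.

**Remark 3.** The two bias terms have a graphical meaning. Edges whose size is a small multiple of $\lambda$ can be hidden among many candidates. A hidden path of length two from $i$ to $j$ imitates a direct edge of size $\lambda^2$. It must use a boundary edge at $i$ or $j$, so there are $O(s)$ such paths. This is the mechanism of Ren et al. (2015). A hidden path of length three imitates an edge of size $\lambda^3$. Its middle edge can be anywhere on the boundary, so there can be order $m$ such paths.

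## 4 Multiple Testing of Submatrices in One and Two Samples

Let $\mathcal J_1,\ldots,\mathcal J_M$ be known disjoint sets of any sizes, and let $\mathcal M=M(M-1)/2$. We test
$$H_{0,k,l}:D_{\mathcal J_k\times\mathcal J_l}=0,\qquad 1\le k<l\le M,$$
in any one of three settings.

- **(a) One sample.** Here $D=\Omega$, and every $\partial_{\mathcal J_k}\Omega$ is $(s,m)$-sparse.
- **(b) Two samples with sparse boundaries.** Here $D=\Omega_1-\Omega_2$, and every $\partial_{\mathcal J_k}\Omega_d$ is $(s,m)$-sparse. The within pathway networks may be dense and may differ arbitrarily.
- **(c) Two samples with a sparse difference.** Here $D=\Omega_1-\Omega_2$ is $(s,m)$-sparse. Both networks may be dense, within and between pathways.

In (a) and (b) the bound $m$ applies to each pathway separately, so the whole network can have order $Mm$ between pathway edges.

### 4.1 Multiple Testing Procedure

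Take $i\in\mathcal J_k$ and $j\in\mathcal J_l$ with $k<l$. In setting (c), let
$$W_{i,j}=N^{1/2}T_{i,j}/\hat\sigma_{i,j}.$$
In setting (a), use the same formula after the sign change with $A=\mathcal J_k$. In setting (b), apply that one-sample construction to each sample separately and let
$$W_{i,j}=\frac{N^{1/2}\big(T^{(1)}_{i,j}-T^{(2)}_{i,j}\big)}{\{(\hat\sigma^{(1)}_{i,j})^2+(\hat\sigma^{(2)}_{i,j})^2\}^{1/2}}.$$

The submatrices may be large and are sparse, so we combine their entries by a maximum. We then apply the rule of Benjamini and Yekutieli (2001).

1. For each pair of pathways, compute
$$P_{k,l}=\min\Big\{1,\ 2|\mathcal J_k||\mathcal J_l|\,\bar\Phi\Big(\max_{i\in\mathcal J_k,\,j\in\mathcal J_l}|W_{i,j}|\Big)\Big\}.$$
2. Put $H=\sum_{r=1}^{\mathcal M}r^{-1}$ and $x_r=\alpha r/(\mathcal MH)$. Find the largest $\hat r\in\{0,\ldots,\mathcal M\}$ such that at least $\hat r$ of the $P_{k,l}$ are at most $x_{\hat r}$.
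3. Reject the hypotheses with $P_{k,l}\le x_{\hat r}$.

### 4.2 Theoretical Properties

**Theorem 3.** *Fix $\alpha\in(0,1)$. Suppose (C1) holds, $2\le s\le m$, and*
$$s=o\{n^{1/2}/(\log p)^{3/2}\},\qquad m=o\{n/(\log p)^2\}.\tag{8}$$
*In each of settings (a), (b) and (c), uniformly over the pathways and the precision matrices,*
$$\mathrm{FDR}\le\{1+o(1)\}\,\alpha\mathcal M_0/\mathcal M,$$
*where $\mathcal M_0$ is the number of true null hypotheses. Moreover, with probability tending to one, the procedure rejects every hypothesis for which $|D_{\mathcal J_k\times\mathcal J_l}|_\infty\ge C(\log p/n)^{1/2}$.*

**Remark 4.** The first condition in (8) is the sparsity level of Xia, Cai and Cai (2018), but in (a) and (b) it counts only neighbors across a pathway boundary. For bounded pathway sizes one can take $m=O(s)$, and the second condition follows from the first. Setting (b) therefore includes their two-sample problem when $p\ge n$. No further condition on the dependence among the statistics is needed.

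### 4.3 Sparse Changes across the Boundary Are Not Enough

One might hope to merge (b) and (c) by assuming only that few between pathway entries change. This is impossible, even if only one entry changes and it does so by a constant amount.

**Proposition 2.** *Fix $\gamma>0$. Suppose $\log p\le n$, $p-|A|\ge n^2p^\gamma$, $i\in A$ and $j\notin A$. For a small $c=c(C_0,\gamma)>0$, consider the pairs satisfying (C1) whose $A\times A^c$ submatrices differ only at $(i,j)$, and there by at least $c$. Every test with level $\alpha$ at $\Omega_1=\Omega_2=I$ has minimum power at most $\alpha+o(1)$ over these pairs.*

## 5 Discussions

Known pathway membership can thus replace a sparsity assumption. Dense structure within pathways cancels exactly in (2), and Proposition 1 removes the need to estimate it for the bias correction.

Our results concern rates and asymptotic validity. The estimator splits the sample and uses the bound $C_0$. We make no claim of variance efficiency, and we have not studied its numerical performance. Theorem 3 uses the harmonic correction $H$, and it controls the FDR but not the realized false discovery proportion.

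Two questions remain open. The first is the minimax rate when $m$ is much larger than $n/\log p$. The second is whether (1) can be improved for pathways that are larger than $n/2$ but too small for Theorem 2.

## 6 Proofs

We call an event *likely* if its complement has probability $O(p^{-12})$, conditionally on the earlier folds where appropriate. One run of the estimator requires $O(p^2)$ likely events. Write
$$E_d=\hat\Sigma_d-\Sigma_d,\qquad \rho=\{(m+\log p)/n\}^{1/2}.$$
By (C2), the quantities $\lambda$, $\rho$ and $m\lambda^2$ are as small as needed.

### 6.1 Technical Lemmas

**Lemma 1.** *Let $B$, $x$ and $y$ be fixed. The following hold with constants depending only on $C_0$.*

*(i) We have $\mathsf E|BE_dy|_2^2\le C\|B\|_F^2|y|_2^2/n$, and it is likely that*
$$|BE_dy|_2\le C(n^{-1/2}\|B\|_F+\lambda\|B\|)|y|_2.$$
*In particular, $|x^\top E_dy|\le C\lambda|x|_2|y|_2$ is likely.*

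*(ii) If $|x|_2,|y|_2\le C_0$, $\|B\|\le2C_0$ and $\|B\|_F\le3C_0m^{1/2}$, it is likely that*
$$|BE_2y|_2+|B^\top E_1x|_2\le C\rho,\qquad |x^\top E_1BE_2y|\le C\lambda\rho,$$
$$|x^\top\{\hat R(B)-R(B)\}y|\le C\lambda.$$

*Proof.* Assume $y\neq0$, and regress each observation $X$ on $y^\top X$. This gives the representation
$$E_dy=(\chi^2_N/N-1)\Sigma_dy+N^{-1}(\chi_N^2\,y^\top\Sigma_dy)^{1/2}\zeta,$$
where $\zeta$ is centered Gaussian, is independent of $\chi_N^2$, and has covariance at most $\Sigma_d$. The moment bound follows. By chi-squared and Gaussian concentration, it is likely that $|\chi_N^2/N-1|\le C\lambda$ and $|B\zeta|_2\le C\{\|B\|_F+(\log p)^{1/2}\|B\|\}$. This proves (i) and the first bound in (ii).

For the second bound in (ii), condition on sample 2 and apply (i) to sample 1. For the third, apply the preceding bounds to each term of
$$\hat R(B)-R(B)=E_2-E_1-E_1B\Sigma_2-\Sigma_1BE_2-E_1BE_2.\qquad\square$$

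The next two lemmas follow the usual analysis of the Dantzig selector.

**Lemma 2.** *It is likely that each of $\Gamma=\hat\Sigma_1,\ \hat\Sigma_2,\ \hat\Sigma_2\otimes\hat\Sigma_1$ satisfies*
$$w^\top\Gamma w\ge c|w|_2^2-C\lambda^2|w|_1^2\quad\text{for all }w.\tag{9}$$

*Proof.* Let $q=\lfloor c_1/\lambda^2\rfloor\geq1$ for a small absolute constant $c_1$. The singular values of an $N\times q$ standard Gaussian matrix lie within $q^{1/2}+t$ of $N^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=N^{1/2}/4$ and a union bound over at most $p^q\le e^{c_1n}$ subsets. It is then likely that all $q\times q$ principal submatrices of both $\hat\Sigma_d$ have eigenvalues in $[(4C_0)^{-1},4C_0]$.

A matrix with at most $q$ nonzero entries occupies at most $q$ rows and $q$ columns. Hence all three choices of $\Gamma$ satisfy $c|w|_2\le|\Gamma^{1/2}w|_2\le C|w|_2$ for $q$-sparse $w$.

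Split a general $w$ into blocks $w^{(1)},w^{(2)},\ldots$ of $q$ coordinates, in decreasing order of magnitude. Then $\sum_{t\ge2}|w^{(t)}|_2\le q^{-1/2}|w|_1$. The triangle inequality gives
$$|\Gamma^{1/2}w|_2\ge c|w|_2-Cq^{-1/2}|w|_1,$$
which implies (9). $\square$

**Lemma 3.** *Suppose $\Gamma$ satisfies (9), $|\hat x|_1\le|x|_1$, and $|\Gamma(\hat x-x)|_\infty\le2\kappa\lambda$. Suppose also that $|x_{S^c}|_1\le\tau\le1$ for a set $S$ with $|S|\le k\le2m$. Then*
$$|\hat x-x|_1\le C(k\lambda+\tau),\qquad|\hat x-x|_2^2\le C\lambda(k\lambda+\tau).$$

*Proof.* Put $w=\hat x-x$. The inequality $|\hat x|_1\le|x|_1$ gives $|w_{S^c}|_1\le|w_S|_1+2\tau$, so $|w|_1\le2k^{1/2}|w|_2+2\tau$. By (9),
$$|w|_2^2\le C(\lambda|w|_1+\lambda^2|w|_1^2).\tag{10}$$
If $|w|_1>4\tau$, then $|w|_1^2\le16k|w|_2^2$. Substituting (10) and using $k\lambda^2\le2c_0$ gives $|w|_1\le Ck\lambda$. This proves the first bound. It implies $\lambda|w|_1\le C$, so (10) gives the second. $\square$

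### 6.2 Proof of Proposition 1

The norm bound holds because $|\theta_t|_2\le C_0$. Let $\xi_t=e_i-X_tX_t^\top\theta_t$, and let $\mathsf E_{t-1}$ denote expectation given $X_1,\ldots,X_{t-1}$.

Conditionally, each coordinate of $X_tX_t^\top\theta_t$ is a product of two centered Gaussian variables with bounded variances. Thus $\mathsf E_{t-1}\exp(|\xi_{t,k}|/C)\le2$. The choice of $\theta_t$ and (C1) give
$$w_t^\top\mathsf E_{t-1}\xi_t=w_{t,i}-C_0\frac{w_t^\top\Sigma_1w_t}{|w_t|_2}\le w_{t,i}-|w_t|_2\le0,\tag{11}$$
and the left side is zero when $w_t=0$.

Define $\Psi_t=\sum_{k=1}^p\cosh(\lambda Z_{t,k})$. By Taylor's theorem,
$$\cosh(y+h)\le\cosh y+h\sinh y+h^2e^{|h|}\cosh y.$$
Apply this with $y=\lambda Z_{t-1,k}$ and $h=\lambda\xi_{t,k}$, and sum over $k$. By (11) and the smallness of $\lambda$,
$$\mathsf E_{t-1}\Psi_t\le(1+C\lambda^2)\Psi_{t-1}.$$
Therefore $\mathsf E\Psi_N\le p\exp(CN\lambda^2)\le p^{C}$. By Markov's inequality it is likely that $\lambda|Z_N|_\infty\le C\log p$, that is, $|Z_N|_\infty\le CN\lambda$.

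Finally,
$$N(e_i-\Sigma_1u_i)=\sum_t\mathsf E_{t-1}\xi_t=Z_N-\sum_t(\xi_t-\mathsf E_{t-1}\xi_t).$$
Each coordinate $Y$ of the last sum is a martingale with conditionally subexponential increments. Hence $\mathsf Ee^{\pm\lambda Y}\le\exp(CN\lambda^2)$, and $|Y|\le CN\lambda$ is likely. A union bound over coordinates and over $i$ proves the claim for the $u_i$. The argument for the $v_j$ is identical. $\square$

### 6.3 Proof of Theorem 1

**The pilot estimator.** We have $\|\Delta\|\le C_0$, $\|\Delta\|_F\le C_0(2m)^{1/2}$ and $R(\Delta)=0$. Apply Lemma 1(ii) to all pairs of coordinate vectors. It shows that $\Delta$ is feasible in (5) with probability $1-O(p^{-10})$.

Put $\delta=\Delta-\hat\Delta$. Lemmas 2 and 3, with $\Gamma=\hat\Sigma_2\otimes\hat\Sigma_1$, $k=2m$ and $\tau=0$, yield
$$|\delta|_1\le Cm\lambda,\qquad\|\delta\|_F\le Cm^{1/2}\lambda\le1.\tag{12}$$
In particular, $B=\hat\Delta$ satisfies the norm conditions of Lemma 1(ii).

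Set $\epsilon_i=\Sigma_1u_i-e_i$ and $\epsilon'_j=\Sigma_2v_j-e_j$. Condition on a first fold for which (12) and the conclusion of Proposition 1 hold.

**The corrections.** Define
$$g_i^*=\delta^\top\Sigma_1u_i=\delta^\top(e_i+\epsilon_i),\qquad h_j^*=\delta\Sigma_2v_j=\delta(e_j+\epsilon'_j).$$
Both have Euclidean norm at most $C_0^2\|\delta\|_F\le C_0^2$. By (3), $\Sigma_2g_i^*=R(\hat\Delta)^\top u_i$. On the second fold, therefore,
$$\hat\Sigma_2g_i^*-\hat R(\hat\Delta)^\top u_i=E_2g_i^*-\{\hat R(\hat\Delta)-R(\hat\Delta)\}^\top u_i.$$
By Lemma 1, each coordinate is likely to be at most $C\lambda$ in absolute value, with $C$ depending only on $C_0$. Thus all $g_i^*$ are feasible in (6) with probability $1-O(p^{-10})$.

Next,
$$\hat\Delta^\top e_i+g_i^*=\Delta e_i+\delta^\top\epsilon_i.$$
The first term on the right is $s$-sparse. The second has $\ell_1$ norm at most $|\delta|_1|\epsilon_i|_\infty\le Cm\lambda^2$. Apply Lemma 3 to this vector, with $\Gamma=\hat\Sigma_2$, $k=s$ and $\tau=Cm\lambda^2$, and argue in the same way for $h_j$. We obtain, for all $i,j$,
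$$|g_i-g_i^*|_1+|h_j-h_j^*|_1\le C(s\lambda+m\lambda^2),\qquad|g_i|_2+|h_j|_2\le Cm^{1/2}\lambda.\tag{13}$$

Let $\mathcal G$ be the event that all these bounds hold. It depends on the first two folds and has probability $1-O(p^{-10})$. We now condition on those folds and work on $\mathcal G$.

**The bias.** The two matrices from the third fold are independent, so $\hat R(\hat\Delta)$ has conditional mean $\Sigma_1\delta\Sigma_2$. The conditional bias of (7) is therefore
$$
\begin{aligned}
\beta_{i,j}&=-\delta_{i,j}+(e_i+\epsilon_i)^\top\delta(e_j+\epsilon'_j)-g_i^\top\epsilon'_j-\epsilon_i^\top h_j\\
&=(g_i^*-g_i)^\top\epsilon'_j+\epsilon_i^\top(h_j^*-h_j)-\epsilon_i^\top\delta\,\epsilon'_j.
\end{aligned}
$$
Proposition 1, (12) and (13) give
$$|\beta_{i,j}|\le C(s\lambda^2+m\lambda^3).\tag{14}$$

**The fluctuation.** Put $a=v_j+\hat\Delta\Sigma_2v_j+h_j$ and $b=u_i-\hat\Delta^\top\Sigma_1u_i-g_i$. Expanding (7) gives the exact identity
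$$T_{i,j}-\Delta_{i,j}=L_{i,j}+\beta_{i,j}-u_i^\top E_1\hat\Delta E_2v_j,\qquad L_{i,j}=b^\top E_2v_j-u_i^\top E_1a.\tag{15}$$
The vectors $u_i,v_j,a,b$ have bounded Euclidean norms. Thus $L_{i,j}$ is an average of $N$ independent, identically distributed, centered variables with bounded subexponential norm. Their variance is
$$\sigma_{i,j}^2=V(\Sigma_1;u_i,a)+V(\Sigma_2;b,v_j)\le C.$$

This variance is also bounded below. Proposition 1 gives $|\Sigma_1u_i|_2\ge1/2$ and $|\Sigma_2v_j|_2\ge1/2$, while
$$a=\Omega_1\Sigma_2v_j-\delta\Sigma_2v_j+h_j.$$
By (12) and (13), the last two terms have norm at most $Cc_0^{1/2}$. Hence $|u_i|_2\ge c$, $|a|_2\ge c$ and $\sigma_{i,j}^2\ge c$.

Two applications of the moment bound in Lemma 1(i) show that the last term of the expansion in (15) satisfies
$$\mathsf E(u_i^\top E_1\hat\Delta E_2v_j)^2\le Cm/n^2.\tag{16}$$
It is also likely, by Lemma 1, that
$$|L_{i,j}|\le C\lambda,\qquad|u_i^\top E_1\hat\Delta E_2v_j|\le C\lambda\rho,\qquad|\hat\sigma_{i,j}^2-\sigma_{i,j}^2|\le C\rho.\tag{17}$$
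For the last bound, Lemma 1(ii) gives $|\hat a-a|_2+|\hat b-b|_2\le C\rho$. Moreover, $\hat a$ is independent of $\hat\Sigma_1$, and $\hat b$ is independent of $\hat\Sigma_2$. Lemma 1(i) therefore allows each sample matrix appearing as the first argument of $V$ to be replaced by its mean, with error $C\lambda\le C\rho$.

**Conclusion.** Relations (14)–(16) bound the conditional mean absolute error on $\mathcal G$ by $Cr_n$. Truncation cannot increase the error, and $\mathcal G^c$ contributes $O(p^{-10})$. This proves (i).

Part (ii) follows from (14), (15), (17) and $m\lambda^3\le\lambda$.

Under the conditions of (iii), we have $n^{1/2}\beta_{i,j}\to0$, $m/n\to0$ and $\rho\to0$. The Berry–Esseen theorem for $L_{i,j}$, together with (16) and (17), proves (iii). $\square$

### 6.4 Proofs of Theorem 2 and Proposition 2

We compare $\Omega=I$ with mixtures containing hidden paths. The paths of length two adapt the argument of Ren et al. (2015).

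Let $\eta=\varepsilon\lambda$ for a small constant $\varepsilon$, and let $q$ be an integer with $1\le q\le\lambda^{-2}$. Take $X_i$ and $X_j$ to be independent standard normal variables. For a random set $S$ not containing $i$ or $j$, put
$$X_S=G(X_i,X_j)^\top+\zeta,\qquad\zeta\sim N(0,U),$$
where $\zeta$ is independent of $(X_i,X_j)$. All remaining coordinates are independent standard normal variables. The precision matrix on $\{i,j\}\cup S$ is
$$\begin{pmatrix}I_2+G^\top U^{-1}G&-G^\top U^{-1}\\-U^{-1}G&U^{-1}\end{pmatrix}.\tag{18}$$

**Paths of length two.** Let $S$ be a uniformly chosen $q$-subset of $A^c\setminus\{j\}$. Take $U=I$, and let every row of $G$ be $(\eta,\eta)$. Then $\omega_{i,j}=q\eta^2$. The boundary has $q+1$ edges, all at $i$.

**Paths of length three.** Choose $q$ disjoint pairs $(k,l)$ uniformly, with $k\in A\setminus\{i\}$ and $l\in A^c\setminus\{j\}$, and let $S$ be their union. Let $U$ be block diagonal, with the block
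$$U_0=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}$$
on each pair. Let the corresponding two rows of $G$ be $\eta U_0$.

These two rows of $U^{-1}G$ equal $\eta I_2$. By (18), the graph consists of the paths $i-k-l-j$ and the edge $i-j$. The boundary is therefore a matching with $q+1$ edges. Since $G^\top U^{-1}G=q\eta^2U_0$, we have $\omega_{i,j}=q\eta^3$.

**Indistinguishability.** Suppose each side from which hidden variables are drawn has at least $q^2p^\gamma$ elements. We show that either mixture, with at most $2n$ observations, is within $o(1)$ of the null in total variation.

The matrix $F=\Sigma-I$ is supported on $\{i,j\}\cup S$, where it equals
$$\begin{pmatrix}0&G^\top\\G&GG^\top+U-I\end{pmatrix}.$$
Every row of $G$ and of $U-I$ has norm at most $2\eta$. Also $\|U-I\|\le\eta$ and $q\eta^2\le\varepsilon^2$. Hence $\|F\|\le C\varepsilon$. For small $\varepsilon$, this ensures (C1) and $\|F\|\le1/2$.

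Let $(S,F)$ and $(S',F')$ be independent draws. A Gaussian integral shows that, under the null, the product of their one-observation likelihood ratios has mean $\det(I-FF')^{-1/2}$.

Set $K=|S\cap S'|$, and let $F_*$ and $F'_*$ be the restrictions to $\{i,j\}\cup(S\cap S')$. Every summation index in $\operatorname{tr}\{(FF')^r\}$ appears in both an $F$ factor and an $F'$ factor. This trace therefore equals $\operatorname{tr}\{(F_*F'_*)^r\}$. The row bounds give
$$\|F_*\|_F+\|F'_*\|_F\le C(K^{1/2}\eta+K\eta^2)\le CK^{1/2}\eta.$$
Consequently,
$$|\log\det(I-FF')|\le\sum_{r\ge1}\frac{|\operatorname{tr}\{(F_*F'_*)^r\}|}{r}\le2\|F_*\|_F\|F'_*\|_F\le CK\eta^2.\tag{19}$$
The chi-squared divergence of the mixture from the null thus satisfies $1+\chi^2\le\mathsf E\,p^{C\varepsilon^2K}$.

Let $K_0$ be the overlap of two independent uniform $q$-subsets of a set of size $p_0$. Hoeffding's (1963) comparison with sampling with replacement gives $\mathsf Ez^{K_0}\le\exp(zq^2/p_0)$ for $z\ge1$. Since $K$ is a sum of at most two independent overlaps,
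$$1+\chi^2\le\exp(4p^{C\varepsilon^2-\gamma})\to1$$
when $\varepsilon$ is small enough. This proves the claim about total variation.

**Proof of Theorem 2.** Suppose the target is zero under the null and equals $\vartheta$ throughout a mixture at total variation distance $o(1)$. Then every estimator has maximum risk at least $\{1-o(1)\}\vartheta/2$.

Use the first construction with $q=s-1$ and the second with $q=m-1$. Both lie in $\mathcal U_A(s,m)$. They give the lower bounds $cs\lambda^2$ and $cm\lambda^3$.

For the remaining term, compare $I$ with $I+\varepsilon n^{-1/2}(e_ie_j^\top+e_je_i^\top)$. The Kullback–Leibler divergence between the two sample distributions is $O(\varepsilon^2)$, which gives the bound $cn^{-1/2}$. Taking the largest of the three bounds proves (i), even with $2n$ observations.

For (ii), choose $A$ of size $\lfloor p/2\rfloor$ containing $i$ but not $j$. The size condition in (i) holds for large $n$. By (2), any estimator for $\mathcal V(s,m)$ yields an estimator of $2\omega_{i,j}$ over $\mathcal U_A(s,m)$ from $2n$ observations. Part (ii) follows. $\square$

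**Proof of Proposition 2.** Use paths of length two with $q=\lfloor\lambda^{-2}\rfloor$ and the same set $S$ in both samples. Give $G$ the rows $(\eta,\eta)$ in sample 1 and the rows $(\eta,-\eta)$ in sample 2.

By (18), the $A\times A^c$ submatrices agree except at $(i,j)$, where they differ by $2q\eta^2\ge\varepsilon^2$. Bound (19) applies to each sample. The joint mixture is therefore again within $o(1)$ of the null in total variation, and its average rejection probability is at most $\alpha+o(1)$. $\square$

### 6.5 Proof of Theorem 3

Condition (8) implies (C2) for large $n$. It also implies $(\log p)^3=o(n)$ and $\rho=o(1/\log p)$. The estimator is run at most $2p$ times. Thus $\mathcal G$ and (17) hold for all runs and all entries with probability $1-O(p^{-9})$.

**Null tails.** Consider an entry with $D_{i,j}=0$. On this event, (14), (15) and (17) give
$$W_{i,j}=(Y+\nu_1)(1+\nu_2),$$
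where
$$|\nu_1|\le Cn^{1/2}(s\lambda^2+m\lambda^3+\lambda\rho)=o\{(\log p)^{-1/2}\},\qquad|\nu_2|\le C\rho=o(1/\log p).$$
Here $Y$ is the standardized version of $L_{i,j}$, or of $L^{(1)}_{i,j}-L^{(2)}_{i,j}$ in setting (b).

Given first and second folds in $\mathcal G$, the variable $Y$ is a standardized sum of $N$ independent, identically distributed variables. They have bounded subexponential norm and variance bounded below. For such sums, Cramér's theorem (Petrov, 1975, Chapter VIII) gives, uniformly,
$$\mathsf P(|Y|\ge t)=2\bar\Phi(t)\big[1+O\{(1+t)^3N^{-1/2}\}\big],\qquad0\le t\le N^{1/6}.$$

For $0\le t\le3(\log p)^{1/2}$, the errors $\nu_1$ and $\nu_2$ move the threshold by $o\{(\log p)^{-1/2}\}$. This changes $\bar\Phi(t)$ by a factor $1+o(1)$. On the same range, $p^{-9}=o\{\bar\Phi(t)\}$. Hence
$$\mathsf P(|W_{i,j}|\ge t)\le\{1+o(1)\}\,2\bar\Phi(t),\qquad0\le t\le3(\log p)^{1/2}.\tag{20}$$

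We have $x_1/(|\mathcal J_k||\mathcal J_l|)\ge\alpha/(p^4H)$. All entrywise thresholds used by the procedure therefore lie in the range of (20) for large $n$. A union bound within a null submatrix gives
$$\mathsf P(P_{k,l}\le x_r)\le\{1+o(1)\}x_r,\qquad1\le r\le\mathcal M.\tag{21}$$

**FDR control.** We follow Benjamini and Yekutieli (2001). For a true null hypothesis, let $r_*$ be the smallest $r\in\{1,\ldots,\mathcal M\}$ with $P_{k,l}\le x_r$, and let $r_*=\infty$ if there is none. If this hypothesis is rejected, at least $r_*$ hypotheses are rejected. By summation by parts and (21), its contribution to the FDR is at most
$$\mathsf E\frac1{r_*}=\sum_{r=1}^{\mathcal M-1}\frac{\mathsf P(P_{k,l}\le x_r)}{r(r+1)}+\frac{\mathsf P(P_{k,l}\le x_{\mathcal M})}{\mathcal M}\le\{1+o(1)\}\frac{\alpha}{\mathcal M}.$$
Summing over the true null hypotheses proves the FDR bound.

**Power.** Under (8), $s\lambda^2=o(\lambda)$. By Theorem 1(ii) and (17), with probability tending to one all estimation errors are at most $C\lambda$ and all $\hat\sigma_{i,j}$ are bounded. If $|D_{i,j}|$ exceeds a sufficiently large multiple of $\lambda$, then $|W_{i,j}|\ge3(\log p)^{1/2}$. Its submatrix has $P_{k,l}\le x_1$ and is rejected. $\square$
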